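# Smoothed Residual Networks Are Hard to Learn at Any Unbounded Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Every hidden neuron of a residual network contributes additively to its output. Boosting theories and recent results on hierarchical learning use this structure to train one block at a time. We ask whether it suffices for learning a deep network once degenerate weights are excluded by a random perturbation. Under the Learning with Errors assumption, the answer is negative.

At any depth tending to infinity, we construct ReLU residual networks with $N$ neurons and uniform Boolean inputs, with all weights perturbed, that no polynomial-time learner can predict with constant advantage. This holds even with label queries and $N^{1-\epsilon}$ noisy linear probes on every block. Yet each stage of the network is a good weak learner, and $N$ examples suffice statistically.

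We also determine the optimal learning curve of efficient algorithms on our networks, and a shallow predictor attains it. For sigmoid networks of fixed depth $L$, efficient learning can require $N^{(1/2-\epsilon)L}$ examples.

## 1 Introduction

A residual network (ResNet) (He et al., 2016) is a sum of the outputs of its blocks, which suggests training it by boosting. Huang et al. (2018) and Nitanda and Suzuki (2018) proved convergence of such methods under weak learning conditions. Nitanda and Suzuki (2020) replaced that condition by a margin assumption. Their method, ResFGB-FW, builds a deep network, but its guarantee compares the result only with combinations of *shallow* networks. One would like an efficient method that competes with the best *deep* ResNet.

In the worst case this is impossible, since a ResNet can emulate a pseudorandom function. Such an example, however, hides its intermediate computations by giving them exactly zero weight in the output. After a small perturbation, every neuron has its own random weight in the output. This can destroy hardness. For instance, a parity computed from thresholds of a sum then reveals its support through correlations with single coordinates. It is therefore plausible that skip connections expose the lower blocks, that these expose the next ones, and that perturbed ResNets can be learned stage by stage.

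In this paper, we show that this program fails for all efficient algorithms. Our networks pass a large state from block to block, and each block reveals only a small part of it. Over the whole sample, the revealed information is enough to learn the target. We prove that an efficient learner cannot combine this information, and that it gains one more stage only when its sample grows by a polynomial factor.

**Contributions**

- We prove hardness of learning ReLU ResNets with all weights perturbed, at any unbounded depth. The learner may know everything except one hidden vector, and may receive $N^{1-\epsilon}$ linear probes of every block.
- We show that the targets satisfy a weak learning condition along their own stages. The existence of a good boosting trajectory therefore does not imply that one can be found.
- We determine the best risk of polynomial-time learners on these targets up to $o(1)$, away from the transition points of the learning curve. It is attained with one hidden layer, so depth gives an efficient learner no advantage here.

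**Related Work**

Allen-Zhu and Li (2023) learn densely connected quadratic networks of slowly growing depth under distributional assumptions and a gap between the contributions of successive layers. Abbe et al. (2021) and Ren et al. (2026a,b) learn structured targets whose lower levels correlate with the label. Daniely (2026) learns circuits of arbitrary depth from random auxiliary labels, using more labels per layer than the width. Our result shows that a signal from every neuron is insufficient without further structure.

The closest lower bound is that of Daniely et al. (2023), for smoothed depth-3 ReLU networks with Gaussian inputs. Their networks have no skip connections, so the lower neurons do not enter the label additively. Their depth is constant, whereas our superpolynomial bound needs unbounded depth.

Our construction borrows from cryptography. It follows the tree of Goldreich et al. (1986), with rounded linear maps as in Banerjee et al. (2012). Leakage-resilient trees are due to Dodis and Pietrzak (2010) and Faust et al. (2012). Under polynomial hardness assumptions, those constructions tolerate logarithmic leakage per step, and they read one input bit per step. We need polynomially large leakage and branching.

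For this we use the all-but-one lossy technique of Peikert and Waters (2008), with the lossy matrices of Goldwasser et al. (2010) and Alwen et al. (2013). Perturbed ReLU blocks also couple different steps, which a model of local leakage does not allow. We control this coupling by a low-rank argument.

## 2 Preliminary

In this section, we describe the networks, the learning problem, and the weak learning condition. Asymptotic statements refer to a parameter $n\to\infty$, and all sizes are polynomial in $n$. Efficient computations use polynomially many bits of precision, and we omit the exponentially small errors this causes.

### 2.1 Network architecture

**Definition 1.** *A ResNet of depth $T$ with $c$ outputs is given by*

$$\phi_0(x)=Ux+\beta_0\in\mathbb R^d,\qquad u_t=\sigma(D_t\phi_{t-1}+\beta_t),\qquad \phi_t=\phi_{t-1}+C_tu_t,$$

*and $\bar f(x)=\overline W^\top\phi_T(x)\in\mathbb R^c$. We write $N$ for the total number of hidden neurons and $f$ for the first coordinate of $\bar f$. The $\tau$-smoothed network is obtained by adding an independent uniform variable on $[-\tau,\tau]$ to every entry of $U,\beta_t,D_t,C_t$ and $\overline W$, including the zero entries.*

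Since $\bar f=\overline W^\top(\phi_0+\sum_tC_tu_t)$, smoothing connects every neuron to the output with a random weight.

**Remark** The update $(1-\eta_t)\phi_t+\eta_t\bar\iota_t$ of Nitanda and Suzuki (2020) takes this additive form after division by $\prod_s(1-\eta_s)$. For $\eta_t=2/(t+t_0)$ with fixed $t_0\ge3$, this changes the weights only by polynomial factors.

### 2.2 Problem setting

The input $X$ is uniform on a Boolean cube, and the risk of a predictor is

$$\mathcal R(\hat f)=\mathbb E_X(\hat f(X)-f(X))^2.$$

We give the learner auxiliary supervision at every block. Let $V_t$ have $c$ columns and independent uniform entries on $[-1,1]$, and put

$$O(x)=\big(\bar f(x),\,V_1^\top u_1(x),\dots,V_T^\top u_T(x)\big).$$

A *query* at $x$ returns $O(x)$ plus fresh $\mathcal N(0,\varsigma^2I)$ noise, where $1/\mathrm{poly}(n)\le\varsigma\le1$. An *efficient learner* is a randomized polynomial-size circuit that makes $m$ adaptive queries and outputs a polynomial-size predictor. Learning from $m$ random examples is a special case.

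### 2.3 Functional gradient

We group consecutive blocks into $L$ *stages*. Let $f_\ell$ be the first output obtained by applying the head $\overline W$ after stage $\ell$, so that $f_L=f$. The negative functional gradient of $\mathcal R/2$ at $f_{\ell-1}$ is $f-f_{\ell-1}$. The *edge* of stage $\ell$ is

$$\gamma_\ell=\frac{\langle f_\ell-f_{\ell-1},\,f-f_{\ell-1}\rangle_{L_2}}{\|f_\ell-f_{\ell-1}\|_{L_2}\,\|f-f_{\ell-1}\|_{L_2}}.$$

A lower bound on all edges is a weak learning condition along the target's own trajectory. Convergence theorems for boosting assume such a bound along the trajectory that the algorithm finds.

## 3 Brief Review of Learning with Errors

Put $w=n^2$. Let $\chi$ be the law of a $\mathcal N(0,n)$ variable rounded to an integer and conditioned to lie in $[-n,n]$.

**Assumption 1 (LWE).** *Let $q\ge n^2$ be any polynomially bounded modulus. Draw $H\in\mathbb Z_q^{n\times w}$, $\zeta\in\mathbb Z_q^n$ and $a\in\mathbb Z_q^w$ uniformly, and draw $e\sim\chi^w$. Polynomial-size circuits distinguish $(H,\zeta^\top H+e^\top)$ from $(H,a^\top)$ with advantage at most $n^{-\omega(1)}$.*

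This standard assumption is supported by reductions from worst-case lattice problems (Regev, 2009; Peikert et al., 2017).

For even $q$, a *key* $K=(A,b)\in\mathbb Z_q^{w\times w}\times\mathbb Z_q^w$ defines a map on $\{0,1\}^w$ by

$$h_K(s)_i=\mathbf 1\big[(As+b)_i\bmod q\ \ge\ q/2\big].$$

We use it in two modes.

**Uniform keys.** If $s\ne s'$, then $s-s'$ has an entry $\pm1$. Hence $As+b$ and $As'+b$ are independent and uniform, and so are $h_K(s)$ and $h_K(s')$.

**Lossy keys.** Suppose each row of $A$ has the form $\zeta^\top H+e^\top$, and $b$ is uniform and independent of $A$ and $s$. Dropping $e^\top s$ shifts a uniform element of $\mathbb Z_q$ by at most $n^3$. This changes the output bit with probability at most $2n^3/q$. Once these terms are dropped, the output depends on $s$ only through $Hs$, which has $n\log_2q$ bits.

## 4 New Hard Residual Networks

We first define a recursion on Boolean states and then realize it by residual blocks.

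### 4.1 State recursion

The construction has $L$ stages, $R$ parallel *lanes*, and an alphabet $\{\pm1\}^r$ of $P=2^r$ letters.

**Assumption 2.** *The integers $P,R,c$ are polynomially bounded in $n$, and the following hold.*

**(A1)** *$P\ge n^2$, $\;Pc\le R$, and $L\le T\le\sqrt n$.*

**(A2)** *The stage weights satisfy $\alpha_\ell\ge1/n$ and $\sum_{\ell=1}^L\alpha_\ell^2=1$.*

Set $q=2LPRn^6$. Draw an independent uniform key $K_{\ell,j,a}$ for every stage $\ell$, lane $j$ and letter $a$. Draw a uniform *secret* $s_0=(s_0^1,\dots,s_0^R)\in\{0,1\}^{Rw}$. An input $x=(x_1,\dots,x_L)$ consists of $L$ letters and determines the states

$$s_\ell^j(x)=h_{K_{\ell,j,x_\ell}}\big(s_{\ell-1}^j(x)\big).$$

Thus $s_\ell(x)$ depends only on the prefix $x_{\le\ell}$.

Let $W_1,\dots,W_L\in\mathbb R^{Rw\times c}$ have independent centered uniform entries of variance $1/(Rw)$. Let $g_\ell(x)$ be the first coordinate of $W_\ell^\top(2s_\ell(x)-\mathbf 1)$. Our networks approximate $\sum_\ell\alpha_\ell g_\ell$.

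### 4.2 Realization by residual blocks

One hidden layer computes a step of the recursion. Fix a lane $j$ and a coordinate $i$. For $K_{\ell,j,a}=(A,b)$, let $z_a=(As^j_{\ell-1}+b)_i$, evaluated over the integers with entries in $\{0,\dots,q-1\}$. For $0\le\nu\le2w+1$, put

$$\lambda_{a,\nu}=4\Big(z_a-\frac{\nu q}2+\frac12-(w+1)q\,\frac{r-\langle x_\ell,a\rangle}2\Big).$$

This is affine in $(x_\ell,s_{\ell-1})$ and satisfies $|\lambda_{a,\nu}|\ge2$. It is positive exactly when $x_\ell=a$ and $z_a\ge\nu q/2$. Therefore

$$(s_\ell^j)_i=\sum_a\sum_{\nu=1}^{2w+1}(-1)^{\nu+1}\mathbf 1[\lambda_{a,\nu}>0],\qquad 1=\sum_a\mathbf 1[\lambda_{a,0}>0].\tag{1}$$

**Sigmoid network.** Each stage is one block, so $T=L$. Start from $\phi_0=(dn^4)^{-1}(x,s_0,0,\dots,0)$. Block $\ell$ uses (1), with $\sigma(n\lambda)$ in place of $\mathbf 1[\lambda>0]$, to write $\alpha_\ell(2s_\ell-\mathbf 1)$ on $Rw$ unused coordinates. The whole head has independent centered uniform entries of variance $1/(Rw)$, and $W_\ell$ is its part on these coordinates.

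**ReLU network.** Write $\phi=(x,y,z)\in\mathbb R^{Lr}\times\mathbb R^c\times\mathbb R^{Rw}$. Start from $(x,0,s_0)$, and let the head read $y$. We use the identities

$$\mathbf 1[\lambda>0]=\tfrac12\big(\sigma(\lambda+1)-\sigma(\lambda-1)\big)\quad(|\lambda|\ge2),\qquad z_i=\sigma(z_i+1)-\sigma(1).$$

The first block of stage $\ell$ adds $s_\ell-z$ to $z$ and adds $\alpha_\ell W_\ell^\top(2s_\ell-\mathbf 1)$ to $y$. It is followed by $J$ *rounding blocks*, each of which adds $\mathbf 1[4z_i-2>0]-z_i$ to every $z_i$. Thus $T=L(J+1)$. We require $J\to\infty$, arbitrarily slowly.

Both networks have polynomially bounded weights, and $RPn^4\le N\le RPn^5$ for large $n$. The target is the $\tau$-smoothed network. Let $\omega$ collect the random output weights, the probe matrices and the perturbations. The learner is given $\omega$ and all keys, so only $s_0$ is hidden.

The next proposition states that the computation on a prefix affects the observations only through the current state and a short summary.

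**Proposition 1.** *Suppose Assumption 2 holds. There is $\tau_0=1/\mathrm{poly}(n)$ such that both networks have the following properties for $\tau\le\tau_0$, large $n$, and every value of the keys, $s_0$ and $\omega$.*

*(i) For all $x$ and $0\le\ell\le L$, we have $|f_\ell(x)-\sum_{i\le\ell}\alpha_ig_i(x)|\le n^{-3}$.*

*(ii) Fix a constant $\kappa$. Every prefix $v$ of length $\ell\ge1$ has a summary of $O(cn\log^3n)$ bits, which is a function of $s_0$, $\omega$ and the keys $(K_{i,j,v_i})_{i\le\ell,\,j\le R}$ only. For every $x$ extending $v$, each coordinate of $O(x)$ is determined to within $n^{-\kappa}$ by $x$, the summary, $s_\ell(v)$, $\omega$ and the collection of all keys.*

We fix any $\tau\le\tau_0$ from now on. Note that $\tau_0$ does not depend on the learner.

## 5 Hardness Analyses

We first show that the targets are favorable for boosting and statistically easy, and then state the lower bound. All statements apply to both networks. Expectations include the randomness of the target, and proofs are in the appendix.

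**Proposition 2.** *Suppose Assumption 2 holds, and put $\Lambda_k=\sum_{\ell\ge k}\alpha_\ell^2$. With probability $1-o(1)$,*

$$\big|\gamma_\ell-\alpha_\ell/\sqrt{\Lambda_\ell}\big|\le n^{-1/3}\qquad(1\le\ell\le L).$$

Equal stage weights give edges at least $(1-o(1))/\sqrt L$. The choice $\alpha_\ell^2\propto2^{-\ell}$, with $L\le\log_2n$, gives edges at least $1/\sqrt2-o(1)$.

**Proposition 3.** *Suppose Assumption 2 holds and $m$ random examples are given.*

*(i) If $m/(Rw)\to\infty$, exhaustive search over the secret achieves $\mathbb E\mathcal R(\hat f)=o(1)$. In particular, $N$ examples suffice.*

*(ii) If $m/P^{k-1}\to\infty$, averaging the labels over each prefix of length $k-1$ achieves $\mathbb E\mathcal R(\hat f)\le\Lambda_k+o(1)$.*

The predictor in (ii) has one hidden layer of threshold units. It is a single empirical functional gradient step from zero, projected on the span of the prefix indicators.

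**Lower Bound.** The next theorem shows that no efficient method improves on this shallow predictor.

**Theorem 1 (Learning curve).** *Suppose Assumptions 1 and 2 hold. Let $1\le k\le L$ satisfy $m/P^k\to0$. Every efficient learner making $m$ queries has*

$$\mathbb E\mathcal R(\hat f)\ge\Lambda_k-o(1).$$

*If moreover $\Lambda_k\to1$, then $\mathbb P[\operatorname{sgn}\hat f(X)\ne\operatorname{sgn}f(X)]\ge\frac12-o(1)$.*

Consequently, for polynomial $m$ with $P^{k-1}\ll m\ll P^k$, the optimal risk of efficient learners is $\Lambda_k+o(1)$. Each additional stage costs a factor $P$ in data, although the statistical requirement in Proposition 3(i) does not depend on the depth.

**Corollary 1 (Main result).** *Suppose Assumption 1 holds and fix $\epsilon\in(0,1/2)$.*

*(i) Let $T^*(n)\to\infty$ arbitrarily slowly. There is a distribution over $1/\mathrm{poly}(N)$-smoothed ReLU ResNets of depth at most $T^*$, with polynomially bounded weights and $\mathbb Ef(X)^2=1+o(1)$, for which the following holds. Given $c\ge N^{1-\epsilon}$ outputs and $c$ probes of every block, every efficient learner has expected risk at least $1-o(1)$ and classification error at least $\frac12-o(1)$.*

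*(ii) For every fixed $L$, there is a distribution over $1/\mathrm{poly}(N)$-smoothed sigmoid ResNets of depth $L$ with one output on which every efficient learner making at most $N^{(1/2-\epsilon)L}$ queries has expected risk at least $1/L-o(1)$.*

*In both cases, all $L$ stages have edge at least $(1-o(1))/\sqrt L$ with probability $1-o(1)$, and an inefficient learner achieves risk $o(1)$ from $N$ examples.*

**Remark** The exponent in the number of probes is optimal. With $2N$ probes per block and small noise, least squares recovers the activations, and $P$ queries then reveal all first-stage states. There is no conflict with the theorems of Nitanda and Suzuki (2020), whose comparator is shallow. Corollary 1 shows that an efficient method cannot in general compete with a deep comparator instead, even after smoothing.

## 6 Conclusion

We have shown that skip connections, random perturbation and the existence of good weak learners do not together make deep residual networks efficiently learnable. Linear supervision of almost the size of the network does not change this. The result is conditional on LWE, and it uses Boolean inputs, noisy observations and polynomially large weights. We do not obtain superpolynomial hardness at a fixed depth, and we do not treat networks with contractive blocks.

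## Appendix

Throughout, "poly" denotes a quantity bounded by a polynomial in $n$ that does not depend on $\tau$, $\kappa$ or the learner. Let $\psi$ denote clipping to $[-B,B]$.

Put $G=\sum_\ell\alpha_\ell g_\ell(X)$. Given the states, $G$ is a sum of independent centered uniform variables, each bounded by $\sqrt3/n$, and its law does not depend on the states. Hence

$$\mathbb EG^2=1,\qquad \mathbb EG^4\le3,\qquad \mathbb E(G-\psi(G))^2\le3/B^2,\qquad G\Rightarrow\mathcal N(0,1).\tag{2}$$

### A Proof of Proposition 1

Call the computation with exact thresholds and no perturbation *ideal*.

**Sigmoid network.** Ideal preactivations have absolute value at least $2n$. Suppose all neurons before block $t$ are within $e^{-n}$ of their ideal Boolean values. Then $\phi_{t-1}$ and the preactivations of block $t$ are within $(\tau+e^{-n})\,\mathrm{poly}$ of their ideal values. For a suitable $\tau_0$ this is at most $1$, so the neurons of block $t$ are also within $e^{-n}$. By induction this holds for all blocks. The unperturbed $\phi_0$ contributes at most $n^{-4}$ to the output, so (i) follows after decreasing $\tau_0$.

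For (ii), replacing all neurons by their ideal values changes $O(x)$ by at most $e^{-n}\mathrm{poly}$. The ideal values after block $\ell$ are determined by $s_\ell(v)$, $x$ and the keys. Those up to block $\ell$ depend only on $s_0$ and the keys selected by $v$, because neurons belonging to other letters vanish.

Let the summary consist of the joint contribution of $s_0$ and the first $\ell$ blocks to $\bar f$, together with the first $\ell$ probe vectors. Compute these from the ideal neuron values and round them to precision $n^{-\kappa}/2$. There are at most $(T+1)c$ numbers, each of $O(\log n)$ bits. The remaining contribution of $\phi_0$ is known from $x$ and $\omega$.

**ReLU network.** Let $\Pi$ be the orthogonal projection on the coordinates $(x,y)$. It has rank $p=Lr+c$.

Every ideal preactivation has absolute value at least $1$. Hence there is $\rho=1/\mathrm{poly}\le1$ such that, for small $\tau_0$, each smoothed block keeps its ideal activation pattern on the ball of radius $\rho$ about its ideal input.

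On this ball the unperturbed block has linear part $\Pi$, since its threshold gadgets are constant and it subtracts $z$. The smoothed block is therefore affine on the ball. Its linear part is within $\theta=\tau\,\mathrm{poly}$ of $\Pi$ in operator norm, and its value at the center is within $\theta$ of the ideal output. Enlarge $\theta$ so that it also bounds the errors caused by perturbing the embedding and the head. Choose $\tau_0$ so that $\theta\le\rho n^{-5}$.

The distance $e_t$ of $\phi_t$ from its ideal value satisfies $e_0\le\theta$ and $e_t\le(1+\theta)e_{t-1}+\theta$. By induction, $e_t\le2(T+1)\theta\le\rho n^{-4}$, so the trajectory stays in these balls. This proves (i).

For (ii) we need the following fact.

**Lemma 1.** *If $\|M_i-\Pi\|\le\theta\le1/4$ for $1\le i\le J$, then the $(p+1)$-st singular value of $M=M_J\cdots M_1$ is at most $(\sqrt2\theta)^J$.*

*Proof.* Let $\mathcal C=\{\xi\ne0:\|\Pi\xi\|\ge\|(I-\Pi)\xi\|\}$. For $\xi\in\mathcal C$,

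$$\|\Pi M_i\xi\|\ge(1/\sqrt2-\theta)\|\xi\|>\theta\|\xi\|\ge\|(I-\Pi)M_i\xi\|,$$

so $M_i\mathcal C\subset\mathcal C$. Suppose $\Pi M\xi_0=0$, and put $\xi_i=M_i\xi_{i-1}$. Since $\xi_J\notin\mathcal C$, no $\xi_i$ lies in $\mathcal C$. Hence

$$\|\xi_i\|\le\sqrt2\,\|(I-\Pi)\xi_i\|\le\sqrt2\,\theta\,\|\xi_{i-1}\|.$$

Such vectors $\xi_0$ form a subspace of codimension at most $p$, and the min-max principle gives the claim. ∎

Fix a prefix $v$ of length $\ell$. On its extensions $x$, the activation patterns of the first $\ell$ stages are constant. The vector $\xi(x)$ entering the rounding blocks of stage $\ell$ is therefore affine in the free coordinates of $x$. So are all probes of the first $\ell$ stages. Their coefficients are bounded by poly, because their values on the cube are. They involve only the keys selected by $v$, because neurons belonging to other letters are inactive.

The $J$ rounding blocks act as an affine map $\xi\mapsto M\xi+\mu$, which is determined by $s_\ell(v)$ and $\omega$. Let $Q\in\mathbb R^{d\times p}$ contain the top $p$ right singular vectors of $M$, chosen by a fixed rule. Lemma 1 gives $\|M-MQQ^\top\|\le n^{-J}$.

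Let the summary consist of the coefficients of $Q^\top\xi(x)$ and of the probes of the first $\ell$ stages, rounded to an inverse-polynomial precision $\eta$. There are at most

$$(p+Tc)(Lr+1)=O(cn\log^2n)$$

coefficients, each of $O(\log n)$ bits.

From the summary, $x$, $s_\ell(v)$ and $\omega$, we obtain the vector leaving stage $\ell$ with error $(\eta+n^{-J})\,\mathrm{poly}$. We run the remaining blocks on this approximation. They are $(1+\theta)$-Lipschitz on the balls above, so an error below $\rho/4$ at most doubles, and the approximation stays in the balls. The head and the remaining probes multiply the error by at most poly. Since $J\to\infty$, a suitable $\eta$ makes the total error at most $n^{-\kappa}$. ∎

### B Proofs of Propositions 2 and 3

**Proposition 2.** Let $\Gamma_{\ell\ell'}=\mathbb E_X[g_\ell g_{\ell'}]$. For independent inputs $X,X'$, put

$$o_\ell=\frac{\langle2s_\ell(X)-\mathbf 1,\;2s_\ell(X')-\mathbf 1\rangle}{Rw}.$$

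Given the keys and the secret, each entry of $\Gamma$ is a quadratic or bilinear form in independent uniform weights. The mean of $\Gamma$ is $I$, and the variance of $\Gamma_{\ell\ell'}$ is at most $2\,\mathbb E_{X,X'}[o_\ell o_{\ell'}]$.

If $X_\ell\ne X'_\ell$, the two states at stage $\ell$ use different keys, so they are independent and uniform. Thus $\mathbb Eo_\ell^2\le1/P+1/(Rw)\le2/n^2$. By Cauchy–Schwarz,

$$\mathbb E\|\Gamma-I\|_F^2\le4L^2/n^2\le4/n.$$

Markov's inequality gives $\|\Gamma-I\|\le n^{-2/5}$ with probability $1-o(1)$. On this event, the cosine between $\alpha_\ell g_\ell$ and $\sum_{i\ge\ell}\alpha_ig_i$ is $\alpha_\ell/\sqrt{\Lambda_\ell}+O(n^{-2/5})$. Both functions have norm at least $1/(2n)$, so the errors in Proposition 1(i) change the cosine by $O(n^{-2})$. ∎

**Proposition 3.** Let $Y$ be the noisy first output. By Proposition 1(i) and (2), $\mathbb EY^2=O(1)$.

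(i) Minimize the empirical mean of $\varphi(X)^2-2\varphi(X)Y$ over the $2^{Rw}$ clipped candidate targets $\varphi$. This loss is bounded in absolute value by $B^2+2B|Y|$. Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected uniform deviation by $O(B^2\sqrt{Rw/m})$ for $B\ge1$. By (2), the expected risk is at most

$$3/B^2+O\big(B^2\sqrt{Rw/m}\big)+o(1).$$

Let $B\to\infty$ slowly.

(ii) Predict zero on prefixes that do not occur in the sample. The function $\sum_{i<k}\alpha_ig_i$ depends only on $x_{<k}$, so

$$\mathbb E\operatorname{Var}_X(f\mid X_{<k})\le\mathbb E\Big(f-\sum_{i<k}\alpha_ig_i\Big)^2=\Lambda_k+o(1).$$

The number $m_v$ of examples with a given prefix is binomial. It satisfies $\mathbb E[\mathbf 1(m_v\ge1)/m_v]\le2P^{k-1}/m$ and $\mathbb P[m_v=0]\le P^{k-1}/m$. Estimating the conditional means therefore adds $O(P^{k-1}/m)$ to the risk. ∎

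### C Proof of Theorem 1

Draw the test input $X$ first, and write $s_\ell^*=s_\ell(X)$. Call a prefix $(X_1,\dots,X_{\ell-1},a)$ with $\ell\le k$ and $a\ne X_\ell$ a *sibling*. There are fewer than $kP$ siblings.

For a fixed $B$, we track the two bounded losses

$$\big(\psi(\hat f(X))-\psi(G)\big)^2\qquad\text{and}\qquad\mathbf 1[\operatorname{sgn}\hat f(X)\ne\operatorname{sgn}G].$$

Steps 1–3 modify the experiment, and each changes their expectations by $o(1)$.

**Step 1: remove queries that share the test prefix.** Answer zero whenever a query $x$ has $x_{\le k}=X_{\le k}$. In the original experiment, the learner's queries are independent of $X$. The two experiments can therefore be coupled to agree except with probability $m/P^k=o(1)$.

**Step 2: make the sibling keys lossy.** Draw one uniform matrix $H$. For all $\ell\le k$, all lanes $j$ and all $a\ne X_\ell$, replace each row of the matrix in $K_{\ell,j,a}$ by $\zeta^\top H+e^\top$, with fresh $\zeta$ and $e$.

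Make these replacements one row at a time. Given $H$ and a challenge row, a distinguisher can sample everything else, including $X$ and $s_0$. It can then run the experiment of Step 1 and accept with probability proportional to the loss. There are polynomially many rows, so by Assumption 1 the total change is negligible. The keys used by $X$ remain uniform.

**Step 3: answer from short advice.** Every query that is still answered extends a unique sibling $v$, of some length $\ell$. Let $\bar s(v)$ be the state computed from $s_{\ell-1}^*$ with the terms $e^\top s$ dropped.

The state $s_{\ell-1}^*$ is independent of the sibling keys. By Section 3 and a union bound, $\bar s(v)=s_\ell(v)$ for all siblings except with probability

$$LPRw\cdot2n^3/q=1/n.$$

Now answer each such query with the approximation from Proposition 1(ii), using $\bar s(v)$, and add the usual Gaussian noise. Outside the exceptional event, the total variation distance between the two transcripts is at most $m\sqrt{(T+1)c}\,n^{-\kappa}/\varsigma$. We choose $\kappa$ so that this is $o(1)$.

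In the resulting experiment, the learner's view depends on the secret only through

$$Z=\Big((Hs_{\ell-1}^{*j})_{\ell\le k,\ j\le R},\ \text{the summaries of all siblings}\Big).$$

By (A1), the number of bits in $Z$ is at most

$$b_Z=kRn\lceil\log_2q\rceil+O(kPcn\log^3n)=O(Rn^{3/2}\log^3n).\tag{3}$$

The rest of the proof is information-theoretic.

**Step 4: most lanes remain uncertain.** Condition on $X$. Let $\Theta_2$ consist of the keys $K_{\ell,j,X_\ell}$ with $\ell\ge k$. Let $\Theta_1$ consist of all other randomness except $s_0$. It includes $\omega$, $H$, the variables $\zeta$ and $e$, the observation noise and the learner's coins.

By Proposition 1(ii), $Z$ is a function of $(\Theta_1,s_0)$. Moreover, $\Theta_2$ is independent of $(\Theta_1,s_0)$, and $\hat f(X)$ is a function of $(\Theta_1,\Theta_2,Z)$.

Draw $s_0'$ from the conditional law of $s_0$ given $(\Theta_1,Z)$, conditionally independently of $s_0$ and $\Theta_2$. Then $s_0$ and $s_0'$ are conditionally independent and identically distributed given $(\Theta_1,\Theta_2,Z)$. Also, $\Theta_2$ is independent of $(\Theta_1,s_0,s_0')$.

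Let $\mathcal J$ be the set of lanes in which the two secrets lead to different states after $k-1$ stages on input $X$. We claim that

$$\delta:=\frac1R\sum_j\mathbb P[j\notin\mathcal J]\le\frac{1+\log_2k+b_Z/R}{w}=o(1).\tag{4}$$

To see this, write $\mathsf H$ for Shannon entropy in bits. Two independent uniform starting states in one lane coincide after $k-1$ uniform keys with probability at most $k2^{-w}$. Shannon entropy is at least minus the logarithm of the collision probability. Jensen's inequality therefore gives

$$\mathsf H(s_{k-1}^{*j}\mid\Theta_1)\ge w-\log_2k.$$

The lanes are independent given $\Theta_1$, so

$$\sum_j\mathsf H(s_{k-1}^{*j}\mid\Theta_1,Z)\ge\mathsf H(s_{k-1}^*\mid\Theta_1)-b_Z\ge R(w-\log_2k)-b_Z.$$

On the other hand, a law on $\{0,1\}^w$ with collision probability $\pi$ has an atom of mass at least $\pi$. Its entropy is thus at most $1+(1-\pi)w$. The left side above is consequently at most $R+R(1-\delta)w$. Together with (3), this proves (4).

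**Step 5: the remaining stages decorrelate the two copies.** Let $G'$ be the value of $G$ under $s_0'$. Let $\mathcal G$ be generated by $\Theta_1,s_0,s_0'$ and the keys in $\Theta_2$ that belong to lanes outside $\mathcal J$. Write

$$G=S+\Delta,\qquad G'=S'+\Delta',$$

where $\Delta,\Delta'$ are the contributions of stages $\ell\ge k$ in lanes $j\in\mathcal J$. Then $S,S'$ are $\mathcal G$-measurable.

Given $\mathcal G$, the state bits entering $\Delta$ are independent and uniform, because each stage uses fresh uniform offsets. The same holds for $\Delta'$. Thus each is symmetric with variance

$$v=\sum_{\ell\ge k}\alpha_\ell^2\sum_{j\in\mathcal J}\|W_\ell^j\|^2,$$

where $W_\ell^j$ is the part of the first column of $W_\ell$ in lane $j$. Since $\mathbb E\|W_\ell^j\|^2=1/R$ and $\|W_\ell^j\|^2\le3/R$, we obtain

$$\mathbb Ev\ge\Lambda_k-3\delta.\tag{5}$$

As long as the two states in a lane differ, the next two states are independent and uniform. They coincide with probability $2^{-w}$ per stage. Given $\mathcal G$, the law of $(\Delta,\Delta')$ is therefore within $RL2^{-w}$ in total variation of the product of its marginals. For bounded functions of $(G,G')$, we may replace it by that product at a cost of $o(1)$. This preserves the marginal laws in (2).

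**Step 6: square loss.** The mean squared error of any prediction is at least the expected conditional variance. Hence

$$\mathbb E\big(\psi(\hat f(X))-\psi(G)\big)^2\ge\tfrac12\,\mathbb E\big(\psi(G)-\psi(G')\big)^2.$$

Under the product law, $\mathbb E(G-G')^2=\mathbb E(S-S')^2+2\mathbb Ev$. By (2), (5) and the triangle inequality, the right side above is at least

$$\big(\sqrt{\mathbb Ev}-\sqrt6/B\big)_+^2-o(1)\ge\Lambda_k-2\sqrt6/B-o(1).$$

By Steps 1–3, the same bound holds in the original experiment. Clipping is $1$-Lipschitz and $|f(X)-G|\le n^{-3}$, so

$$\liminf_{n\to\infty}\big(\mathbb E\mathcal R(\hat f)-\Lambda_k\big)\ge-2\sqrt6/B.$$

Letting $B\to\infty$ proves the first assertion.

**Step 7: classification.** By Cauchy–Schwarz and the conditional independence of the two secrets,

$$\big(\mathbb E[\operatorname{sgn}\hat f(X)\operatorname{sgn}G]\big)^2\le\mathbb E[\operatorname{sgn}G\operatorname{sgn}G'].$$

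Under the product law, the symmetry of $\Delta$ bounds the right side by

$$\mathbb P[|\Delta|\le|S|]\le\mathbb P[|G|\le2|S|].$$

If $\Lambda_k\to1$, then $\mathbb ES^2=1-\mathbb Ev\to0$. Since $G\Rightarrow\mathcal N(0,1)$, the last probability tends to zero. For the same reason, $\operatorname{sgn}f(X)=\operatorname{sgn}G$ with probability $1-o(1)$. Steps 1–3 transfer the conclusion to the original experiment. ∎

### D Proof of Corollary 1

Take $\alpha_\ell=L^{-1/2}$ and $\tau=\tau_0$. Let $\kappa_0\ge10/\epsilon$ be a fixed integer.

(i) We may assume $T^*\le\sqrt n$. Take $L=J=\lfloor\sqrt{T^*}/2\rfloor$, a power of two $P\in[n^2,2n^2)$, $R=n^{\kappa_0}$ and $c=\lfloor R/P\rfloor$. Then $R\le N\le2Rn^7$, so

$$c\ge\frac{N}{8n^9}\ge N^{1-\epsilon}$$

for large $n$. Any polynomial $m$ is $o(P^k)$ for some constant $k$, and $\Lambda_k=1-(k-1)/L\to1$. Theorem 1 gives both lower bounds.

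(ii) Take $c=1$, and let $R=P$ be a power of two in $[n^{\kappa_0},2n^{\kappa_0})$. Then $N\le P^2n^5\le P^{2+\epsilon/2}$, so $N^{(1/2-\epsilon)L}=o(P^L)$. Apply Theorem 1 with $k=L$.

The final assertions follow from Proposition 2 and Proposition 3(i). ∎
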